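# Measuring Information Diffusion from Ambiguous Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain letter spreads along a hidden tree, and a small unknown fraction $\delta$ of its signers post their copies. Chierichetti, Kleinberg and Liben-Nowell showed that the posted lists form a tree made almost entirely of single-child nodes, and that they can be used to estimate the number $n$ of signers. Both results assume that a name identifies a person. How much does a letter really have to record?

We show that when names are random and can coincide, both results have a threshold at the same point, where the entropy of a name equals the logarithm of the degree bound. Below this point estimation remains possible, and we determine its optimal sampling exponent. We then let the letter carry any record that signers update as they forward it, and prove that $(2+o(1))\log_2(1/\delta)$ bits are necessary and sufficient to estimate $n$. The record need not grow with $n$.

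## 1 Introduction

An e-mailed petition documents its own spread, since each copy lists the people through whom it has passed. Liben-Nowell and Kleinberg [12] merged publicly posted copies into trees and found that over 94% of the nodes had exactly one child. Golub and Jackson [8] reproduced this effect by simulating partially observed branching processes.

Chierichetti, Kleinberg and Liben-Nowell [6] gave a general theory. In their *$\delta$-sampling* model, each node of an unknown $n$-node rooted tree $T$ is *exposed* independently with unknown probability $\delta$. The observer sees the exposed set $E$ and the union $T_\delta$ of the paths from $E$ to the root. Call $T$ *$k$-ary* if no node has more than $k$ children, where $k\ge2$ is fixed. For such trees they proved that the single-child fraction of $T_\delta$ tends to 1 as $\delta\to0$ and $\delta n\to\infty$, and that $n$ can be estimated once $\delta\gg n^{-1/2}$.

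**The Role of Names.** Their estimator counts the posters who reappear on other posters' lists, so it must recognize a person seen twice. This becomes impossible if people sign with initials or, for privacy, with a coin flip. Different people can then hold identical lists, and almost every apparent reappearance may be false.

Later work on sampled paths [5, 13] also takes identities as given. Khan et al. [9] correct for false matches between hashed identities in respondent-driven sampling, and Adler [2] studies how many header bits are needed to recover the route of a packet. We know of no earlier answer to the following questions. How informative must a signature be for the two conclusions of [6] to hold? And if we may design the letter ourselves, how small can its record be?

**Recording Rules.** A *recording rule* specifies a distribution for the record held by the root, and a transition kernel. Each child independently draws its record from the kernel applied to its parent's record. Finitely many records are possible at each depth, and exposures are independent of records. The observer knows the rule and $k$, and sees only the multiset of records of exposed nodes.

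The main example is the *list rule*. Each node draws an independent *name* from a distribution $p$ with full support on an alphabet $\Sigma$ of size $q\ge2$. Its record is the list of names on its path from the root. Let $H(p)=-\sum_a p_a\ln p_a$, and define

$$\gamma=\min_{0\le\alpha\le1}\Big(\alpha+\log_k\sum_{a\in\Sigma}p_a^\alpha\Big).$$

The function being minimized is positive and convex. At $\alpha=1$ it has value 1 and slope $1-H(p)/\ln k$. Hence $0<\gamma\le1$, with $\gamma=1$ exactly when $H(p)\ge\ln k$. For uniform names, $\gamma=\min(1,\log_kq)$.

**Our Results: Ambiguous Names.** If $H(p)>\ln k$, then merging the posted lists gives a single-child fraction tending to 1 for all $k$-ary trees. If $H(p)<\ln k$, this fails even for complete trees (Section 2).

For size estimation over all $k$-ary trees, the critical sampling rate is

$$\delta=n^{-\gamma/2+o(1)}$$

(Theorem 3.3 and Corollary 4.3). Thus the exponent of [6] survives precisely when $H(p)\ge\ln k$, and every nondegenerate name distribution permits estimation from polynomially fewer than $n$ copies. When each signature is one fair coin flip, the required number of posted copies is $n^{1/2+o(1)}$ for $k=2$ and $n^{3/4+o(1)}$ for $k=4$.

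**Our Results: Arbitrary Records.** Suppose a rule must support estimation at every rate $\delta\ge\delta_0$, on every $k$-ary tree with at least $\delta_0^{-A}$ nodes, where $A>2$ is fixed. Then the least possible record length is

$$2\log_2\delta_0^{-1}\pm O(\log\log\delta_0^{-1})\ \text{ bits}$$

(Theorem 3.4 and Corollary 4.4). One record of this length serves for arbitrarily large trees, although each of its values is then shared by many posted copies on average. For comparison, the truncated-list extension announced in [6] pieces together lists of more than $\delta^{-1}$ identifying names each. Our estimator never reassembles the tree.

Several ingredients are borrowed. Growth rates of the form $k^\gamma$ are classical for random Cantor sets [7], and words on randomly labelled regular trees are studied in [3]. We cancel false matches with random signs, as in the sketches of [4]. Lemma 4.1 adapts the Poisson approximation method of Kontoyiannis, Harremoës and Johnson [11]. Our memory bound has the same form as the $n/2^{b/2}$ sample bound of Acharya, Canonne and Tyagi [1] for public-coin uniformity testing with $b$-bit messages. Their players hold independent samples, whereas our records form an arbitrary Markov chain indexed by an unknown tree.

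Throughout, constants may depend on $k$ and $p$, and "with high probability" means with probability $1-o(1)$.

## 2 Single-Child Fraction

Under the list rule, the observer can form the *merged tree*, whose nodes are the distinct nonempty prefixes of the posted lists. Above the entropy threshold we show that a typical node shares its list with few others, so merging loses little. Below the threshold we find a height at which the merged tree is still growing geometrically, which forces it to have many leaves.

For a word $w=w_1\cdots w_h$, write $p(w)=\prod_ip_{w_i}$. We use two quantities throughout:

$$M(w)=\sum_{t=0}^hk^tp(w_1\cdots w_t),\qquad D_t=\sum_{w\in\Sigma^t}\min\big(1,k^tp(w)\big).$$

The $t=0$ term of $M(w)$ is 1. By a union bound for each word, the descendants $t$ levels below any node carry at most $D_t$ distinct lists in expectation. The following estimate is standard.

**Lemma 2.1.** *For some $c>0$ and all $t\ge1$, we have $c\,t^{-q}k^{\gamma t}\le D_t\le k^{\gamma t}$.*

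*Proof.* Let $\alpha$ attain the minimum defining $\gamma$. The upper bound follows from $\min(1,x)\le x^\alpha$.

Put $r_a=p_a^\alpha/\sum_bp_b^\alpha$ and $\theta=\sum_ar_a\ln(kp_a)$. The slope of the minimized function at $\alpha$ is $\theta/\ln k$. Thus $\theta\ge0$ if $\alpha=0$, $\theta\le0$ if $\alpha=1$, and $\theta=0$ otherwise. In every case,

$$H(r)+\min(0,\theta)=H(r)+\alpha\theta=\gamma\ln k.$$

Consider the words in which each letter $a$ occurs within 1 of $tr_a$ times. By Stirling's formula there are $\Omega(t^{-q}e^{tH(r)})$ of them, and each has $k^tp(w)=\Omega(e^{t\theta})$. ∎

**Theorem 2.2.** *Suppose $H(p)>\ln k$. For any sequence of $k$-ary trees and rates with $\delta\to0$ and $\delta n\to\infty$, the single-child fraction of the merged tree tends to 1 in probability.*

*Proof.* Let $m(v)$ count the nodes of $T$ with the same list as $v$, and let $w$ be that list read from $v$ upward. At most $k^t$ nodes at the depth of $v$ have their lowest common ancestor with $v$ exactly $t$ levels up. Each matches $v$ with conditional probability $p(w_1\cdots w_t)$. Therefore $\mathbb E[m(v)\mid w]\le M(w)$.

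Let $M_\infty$ be the value of $M$ on an infinite random word. Since $\sum_ap_a\ln(kp_a)<0$, the strong law of large numbers gives $M_\infty<\infty$ almost surely. Hence

$$\Pr[m(v)>A]\le\eta(A):=\mathbb E\min(1,M_\infty/A),$$

and $\eta(A)\to0$ as $A\to\infty$. Names are independent of $T_\delta$. So with probability at least $1-2\eta(A)$, at least half the nodes of $T_\delta$ have $m(v)\le A$. The merged tree then has at least $|T_\delta|/(2A)$ nodes.

By [6, Theorem 2.1], if $\delta\le k^{-3}$ then $|T_\delta|=\Omega(\delta n\log_k\delta^{-1})$ with probability $1-e^{-\Omega(\delta n)}$. Taking $A=\sqrt{\ln\delta^{-1}}$ gives a merged tree of size $\Omega(\delta n\sqrt{\ln\delta^{-1}})$ with high probability. It has at most $|E|$ leaves, and fewer nodes with two or more children than leaves. Since $|E|\le2\delta n$ with high probability, the theorem follows. ∎

**Theorem 2.3.** *Suppose $H(p)<\ln k$. There are $c>0$ and a sequence of complete $k$-ary trees and rates, with $\delta\to0$ and $\delta n\to\infty$, for which the expected single-child fraction of the merged tree is at most $1-c$.*

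*Proof.* We couple all heights at once. Assign names to the infinite $k$-ary tree, and let $s\to\infty$. Choose a Poisson$(s)$ number of independent uniform rays from the root. Give ray $i$ an independent delay $d_i$, with $\Pr[d_i=t]=(1-1/k)k^{-t}$ for $t\ge0$.

For a given $h$, expose the node at depth $h-d_i$ on ray $i$ whenever $d_i\le h$. The nodes of depth at most $h$ are hit independent Poisson numbers of times, each with mean $(1-1/k)sk^{-h}$. This is therefore $\delta_h$-sampling of the complete tree of height $h$, where

$$\delta_h=1-\exp\big(-(1-1/k)sk^{-h}\big).$$

Let $X_h$ be the size of the merged tree. Passing from $h-1$ to $h$ extends every posted list by one name. So the non-leaf nodes at step $h$ are exactly the nodes at step $h-1$. If $X_{h-1}\ge1$, then $X_h\le(q+1)X_{h-1}$, and the fraction of leaves at step $h$ is

$$1-\frac{X_{h-1}}{X_h}\ \ge\ \frac1{q+1}\ln\frac{X_h}{X_{h-1}}.\tag{1}$$

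As $\gamma<1$, we can fix $\kappa>1$ with $\kappa\gamma<1$. Let $h_1=\lceil\kappa\log_ks\rceil$. Lemma 2.1 gives $\mathbb EX_{h_1}=O(s^{\kappa\gamma})$, so $1\le X_{h_1}\le s^{(1+\kappa\gamma)/2}$ with high probability.

Two rays carry the same names down to depth $j$ with probability at most $\sum_{i=0}^jk^{-i}(\sum_ap_a^2)^{j-i}$, which is exponentially small in $j$. Let $h_2=2\lceil C\ln s\rceil$ for a large constant $C$. With high probability all delays are at most $h_2/2$, and no two rays carry the same names down to depth $h_2/2$. Thus $X_{h_2}\ge s/2$ with high probability.

By (1), the leaf fractions for $h_1<h\le h_2$ sum to $\Omega(\ln s)$ with high probability. Some $h$ in this range therefore has expected leaf fraction $\Omega(1)$. For that $h$ we have $\delta_h\le s^{1-\kappa}$ and $\delta_hn=\Theta(s)$. ∎

## 3 Estimation

The expected number of edges with both ends exposed is $\delta^2(n-1)$, while $\mathbb E|E|=\delta n$. Together these quantities determine $\delta$ and $n$. We estimate the first without identifying any such edge.

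Whenever one posted list looks like the parent of another, we multiply two mean-zero scores, computed from the two names that ought to belong to the same person. True pairs contribute a square, and false pairs cancel on average. We weight each comparison by $1/M$, which discounts common lists.

Fix a window length $h\ge1$. Extend $T$ upward by a path of $h+1$ unexposed virtual nodes, with negative depths and independent names drawn from $p$ by the observer. Let $T^+$ consist of $T$ and the root's virtual parent. For $v\in T^+$, let $w_v\in\Sigma^h$ list the names of its $h$ nearest proper ancestors, parent first. Call two nodes *aligned* if their depths are congruent modulo $h+1$.

Fix $\phi:\Sigma\to\mathbb R$ with mean 0 and variance 1 under $p$, and let $\sigma_v$ be its value on the name of $v$. Put $\omega(w)=1/M(w)$ and $\bar\omega=\sum_{w\in\Sigma^h}p(w)\omega(w)$. Define

$$G_{uv}=\begin{cases}\omega(w_u)\,\sigma_u\sigma_v&\text{if $u,v$ are aligned and }w_u=w_v,\\0&\text{otherwise.}\end{cases}$$

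The estimators are

$$\hat e_h=\frac1{\bar\omega}\sum_{u,x\in E}G_{u,\mathrm{parent}(x)},\qquad\hat\delta_h=\frac{\hat e_h}{|E|},\qquad\hat n_h=\frac{|E|}{\hat\delta_h},$$

where division by zero returns 0. They use only the last $h+2$ names on each copy and its depth modulo $h+1$.

**Lemma 3.1.** *$\bar\omega=\Omega\big(h^{-q-2}k^{(\gamma-1)h}\big)$.*

*Proof.* Let $\ell_t=\ln\big(k^tp(w_1\cdots w_t)\big)$. Following Spitzer [14], rotate $w$ cyclically to begin just after a maximizer of $\ell_t-t\ell_h/h$. The rotated word has the same probability, and it satisfies $\ell_t\le t\ell_h/h\le\max(0,\ell_h)$ for all $t$. Its value of $M$ is thus at most $(h+1)\max(1,k^hp(w))$. A rotation class has at most $h$ words, so

$$\bar\omega\ge\frac1{h(h+1)}\sum_w\min\big(p(w),k^{-h}\big)=\frac{k^{-h}D_h}{h(h+1)}.$$

Now apply Lemma 2.1. ∎

**Lemma 3.2.** *Let $\lambda=\max_wp(w)\omega(w)$, so that $\lambda\le k^{-h}$. For every $k$-ary tree, $\mathbb E\hat e_h=\delta^2(n-1)$ and*

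$$\operatorname{Var}\hat e_h\le\frac C{\bar\omega}\Big(\delta^2n^2\lambda+h\delta^2n+h\delta^4nk^{\gamma h}\Big).$$

*If $p$ is uniform and $\phi$ takes values $\pm1$, the last two terms can be replaced by $\delta^2n$.*

*Proof.* Let $\xi_u$ indicate that $u$ is exposed, and let $c_v$ count the exposed children of $v$. Then

$$\bar\omega\hat e_h=\sum_{u,v\in T^+}\xi_uc_vG_{uv}=S_0+S_1,$$

where $S_0$ contains the terms with $u=v$. If $u$ and $v$ are aligned, then $u$ is not a child of $v$. So $\xi_u$ and $c_v$ are independent, and $\mathbb E(\xi_uc_v)^2\le k^2\delta^2$.

For $0\le t<h$, call $v$ a *$t$-cousin* of $u$ if they have equal depth and their lowest common ancestor is $t+1$ levels up. A node has at most $k^{t+1}$ such cousins. For each, the first $t$ letters of $w_v$ are independent of $w_u$, and the remaining letters agree with $w_u$. For every other aligned $v\ne u$, the pairs $(\sigma_u,w_u)$ and $(\sigma_v,w_v)$ depend on disjoint sets of names.

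*False pairs.* The words $w_u$ in one alignment class use only names outside that class. Given those names, the scores $\sigma_u$ in the class are independent with mean 0 and variance 1. Hence the variables $G_{uv}$, for unordered pairs $u\ne v$ in the class, have mean zero and are orthogonal. Moreover,

$$\mathbb EG_{uv}^2=\mathbb E\big[\omega(w_u)^2\mathbf 1\{w_u=w_v\}\big].$$

Pairs from different classes are also orthogonal, since the name of a deepest one of the four nodes enters the product only through a single factor $\sigma$.

Given $w_u$, the expected number of aligned $v\ne u$ with $w_v=w_u$ is at most $kM(w_u)+np(w_u)$. Exposures are independent of names, so $\mathbb ES_1=0$ and

$$\mathbb ES_1^2\le C\delta^2n\sum_wp(w)\omega(w)^2\big(kM(w)+np(w)\big)\le C\delta^2n\,\bar\omega\,(k+n\lambda).$$

*True pairs.* Since $\mathbb EG_{uu}=\bar\omega$, we have $\mathbb ES_0=\bar\omega\delta^2(n-1)$. Each term of $S_0$ is nonnegative and has second moment $O(\delta^2\bar\omega)$, because $\omega\le1$.

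Within one class the variables $\xi_uc_u$ are independent. Two terms from that class are therefore independent unless their nodes are $t$-cousins for some $t<h$. In that case let $z$ be the first $t$ letters of $w_v$. We have $\omega(w_v)\le\min\big(1,1/(k^tp(z))\big)$, and $z$ is independent of $w_u$. So the covariance is at most

$$k^2\delta^4\,\mathbb E[\omega(w_u)\omega(w_v)]\le k^2\delta^4\,\bar\omega\,k^{-t}D_t.$$

Sum over cousins using Lemma 2.1, and apply Cauchy–Schwarz over the $h+1$ classes. This gives

$$\operatorname{Var}S_0\le Chn\bar\omega\,(\delta^2+\delta^4k^{\gamma h}).$$

The general bound follows from $\operatorname{Var}(S_0+S_1)\le2\operatorname{Var}S_0+2\mathbb ES_1^2$.

In the uniform case with $\phi=\pm1$, each $G_{uu}$ equals $\bar\omega$. Then $S_0/\bar\omega$ is the number of edges with both ends exposed. Each edge meets at most $2k$ others, so this number has variance $O(\delta^2n)$. ∎

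### 3.1 Lists of ambiguous names

A short window admits too many false matches, while a long one makes the weights too dependent. The right length depends on $n$ and $\delta$, so we select it from the data.

- Set $\tau_h=(\ln|E|)^{q+3}k^{-\gamma h/2}$.
- Return $\hat n=\hat n_h$ for the least $h\in\{1,\dots,|E|\}$ with $\hat\delta_h\ge\tau_h$. If there is no such $h$, return 0.

**Theorem 3.3.** *Under the list rule, for any sequence of $k$-ary trees with $n\to\infty$ and rates $\delta\ge n^{-\gamma/2}(\ln n)^{2q+7}$, we have $\hat n/n\to1$ in probability.*

*Proof.* Write $L=\ln n$. Since $\delta n\ge\sqrt n$, with high probability $|E|=(1+o(1))\delta n$, and then $\tau_h=\Theta(L^{q+3}k^{-\gamma h/2})$.

Let $h^*=\lfloor\log_k(n/L^{2q+6})\rfloor$. For $h\le h^*$, Lemmas 3.1 and 3.2 show that $\hat e_h/(\delta n)$ has mean $\delta(1-1/n)$ and variance at most

$$CL^{q+3}\big(k^{-\gamma h}+\delta^2k^h/n\big).$$

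By Chebyshev's inequality, except with probability $O(L^{-q-1})$, its deviation from the mean is at most

$$L^{q+2}\Big(k^{-\gamma h/2}+\delta\sqrt{k^h/n}\Big)\le L^{q+2}k^{-\gamma h/2}+\delta/L.$$

There are $O(L)$ values of $h$ to consider. So with high probability,

$$|\hat\delta_h-\delta|=o(\tau_h+\delta)\quad\text{uniformly for }h\le h^*.\tag{2}$$

Now $\tau_{h^*}=O(L^{2q+6}n^{-\gamma/2})=o(\delta)$, so the algorithm stops by $h^*$. At the stopping value, (2) and $\hat\delta_h\ge\tau_h$ force $\tau_h=O(\delta)$. Then (2) gives $\hat\delta_h=(1+o(1))\delta$, and hence $\hat n=(1+o(1))n$. ∎

### 3.2 Records of fixed length

Since the estimator reads only the end of each list, a designed letter can discard the rest.

**Theorem 3.4.** *Fix $\epsilon,\eta\in(0,1)$. For every $\delta_0\le1/2$ there is a rule with records of*

$$2\log_2\delta_0^{-1}+\log_2\log_2\delta_0^{-1}+O(1)$$

*bits, and an estimator $\hat n$, such that $\Pr[|\hat n-n|\le\epsilon n]\ge1-\eta$ for all $\delta\ge\delta_0$ and all $k$-ary trees with $n\ge C\delta^{-2}$. The constants depend only on $k,\epsilon,\eta$.*

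*Proof.* Use uniform names from an alphabet of size $2k$, with $\phi=1$ on half of them and $\phi=-1$ on the rest. A record holds the last $h+2$ names and the depth modulo $h+1$. The root fills its record with random names. There are $(h+1)(2k)^{h+2}$ possible records.

Here $1\le M\le2$, so $\bar\omega\ge1/2$ and $\lambda\le(2k)^{-h}$. By Lemma 3.2,

$$\frac{\operatorname{Var}\hat e_h}{(\mathbb E\hat e_h)^2}=O\Big(\frac1{\delta^2(2k)^h}+\frac1{\delta^2n}\Big).$$

The corresponding ratio for $|E|$ is at most $1/(\delta n)$. Take the least $h$ with $(2k)^h\ge C\delta_0^{-2}$. For large $C$, Chebyshev's inequality applied to $\hat e_h$ and $|E|$ gives the claim for $\hat n_h=|E|^2/\hat e_h$. ∎

## 4 Indistinguishability

We now show that the exponent in Theorem 3.3 and the leading term in Theorem 3.4 are optimal. Both facts follow from one family of trees that is hard for every rule. The idea is to give each non-root node a twin and halve the sampling rate, which preserves the expected number of postings of each non-root record.

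The difficulty is that records are inherited, so postings lower in the tree carry information about the records above them. We build a tree in which few nodes on any large level have exposed descendants. We then show that the postings from each group of levels are nearly Poisson, even given the records of those few nodes.

### 4.1 Poisson approximation

Let $Z_i$, for $i$ in a finite set $I$, be independent random $\beta$-tuples from a finite set of records. Entries within a tuple may be dependent. Let $\mu_i(y)$ be the expected multiplicity of $y$ in $Z_i$, and put

$$\mu=\sum_i\mu_i,\qquad g_i=\sum_y\frac{\mu_i(y)}{\max(1,\mu(y))}.$$

Keep each entry independently with probability $\delta\le1/2$, and let $Y(y)$ count the kept entries equal to $y$. Let $\Pi$ have independent Poisson$(\delta\mu(y))$ coordinates, independent of everything else. We ignore records with $\mu(y)=0$, and write $d_{\rm TV}$ for total variation distance.

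**Lemma 4.1.** *For every $R\subseteq I$, with $Z_R=(Z_i)_{i\in R}$,*

$$d_{\rm TV}\big((Z_R,Y),(Z_R,\Pi)\big)^2\le8\beta\delta\sum_{i\in I}\big(\beta\delta+\mathbf 1\{i\in R\}\big)g_i.$$

*Proof.* Condition on $Z_R$. Let $P$ be the conditional law of $Y$, and let $f(x)=\sqrt{P(x)/\Pr[\Pi=x]}$.

The Poisson Poincaré inequality [10, 11] states that $\operatorname{Var}F(N)\le m\,\mathbb E(F(N+1)-F(N))^2$ when $N$ is Poisson$(m)$. It extends to independent coordinates by the Efron–Stein inequality. Combined with the standard Hellinger bound on total variation, it gives

$$d_{\rm TV}(P,\Pi)^2\le1-(\mathbb Ef(\Pi))^2=\operatorname{Var}f(\Pi)\le\sum_y\delta\mu(y)\,\mathbb E\big(f(\Pi+e_y)-f(\Pi)\big)^2,$$

where $e_y$ is the unit vector at $y$.

Let $U(y)$ count the discarded entries equal to $y$. Given all the tuples, the coordinates of $Y$ are independent binomials. The ratio of consecutive binomial probabilities yields

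$$(x(y)+1)P(x+e_y)=\frac\delta{1-\delta}\,\mathbb E\big[U(y)\mathbf 1\{Y=x\}\mid Z_R\big].$$

In particular, $f(x)=0$ implies $f(x+e_y)=0$. Let $\psi(r)=(\sqrt r-1)^2$. Substituting this identity and averaging over $Z_R$, we bound the squared distance in the lemma by

$$\sum_y\delta\mu(y)\,\mathbb E\,\psi\!\left(\frac{\mathbb E[U(y)\mid Y,Z_R]}{(1-\delta)\mu(y)}\right).\tag{3}$$

Let $S$ consist of $R$ and the indices of all tuples with a kept entry. Then $\pi_i:=\Pr[i\in S]\le\beta\delta+\mathbf 1\{i\in R\}$. Since $\psi$ is convex, (3) can only increase if we condition instead on all keep-or-discard decisions and on $(Z_i)_{i\in S}$.

Fix $y$, and let $U_i(y)$ be the contribution of $Z_i$ to $U(y)$. The conditional expectation of $U(y)$ is now $\mu(y)+\sum_iV_i$, where

$$V_i=\mathbf 1\{i\in S\}\big(U_i(y)-\mu_i(y)\big).$$

The $V_i$ are independent and satisfy $|V_i|\le\beta$. Also $\mathbb E|V_i|\le2\pi_i\mu_i(y)$, because $S$ is independent of the tuples.

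Put $\nu(y)=\sum_i\pi_i\mu_i(y)$. The new argument $r$ of $\psi$ has mean 1, and

$$\mathbb E(r-1)^2\le\frac{8\beta\nu(y)}{\mu(y)^2},\qquad\mathbb E|r-1|\le\frac{8\nu(y)}{\mu(y)}.$$

As $\psi(r)\le\min\big((r-1)^2,|r-1|\big)$, the $y$-term of (3) is at most $8\beta\delta\nu(y)/\max(1,\mu(y))$. Summing over $y$ completes the proof. ∎

### 4.2 The hard trees

Fix $B\ge2$. A *block* is a complete $k$-ary tree with $B$ levels. It has $\beta=(k^B-1)/(k-1)$ nodes, of which $K=k^{B-1}$ are at the bottom. To *attach* a block to a node is to make the block's root a child of that node.

Form an infinite tree by attaching a block to a single root, and then recursively to every bottom node. Fix a ray in this tree, and let $x_j$ be its node at depth $Bj$. Given $h\ge1$, let $J=h(h+1)$. For $0\le j<J$, put

$$a_j=j-\lfloor j/h\rfloor,\qquad I_j=\{\text{nodes of depth }Bj\text{ in the subtree rooted at }x_{a_j}\}.$$

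Thus $|I_j|=K^{\lfloor j/h\rfloor}$. *Stage $j$* consists of the blocks attached to $I_j$.

Let $T$ be the root together with stages $0,\dots,J-1$. Since $a_j$ is nondecreasing, every node of $I_{j+1}$ is a bottom node of stage $j$, so $T$ is a tree. It widens slowly around the ray, and has

$$n=1+\beta h(1+K+\dots+K^h)$$

nodes. Obtain $T'$ by attaching a second block, with nothing below it, to every node of every $I_j$. Both trees are $k$-ary, and $|T'|=2n-1$.

**Theorem 4.2.** *Take any rule whose records include the depth, and let $Q$ be the expected number of distinct records in $T$. For $\delta\le1/2$, let $\Delta$ be the total variation distance between the observation from $T$ at rate $\delta$ and the observation from $T'$ at rate $\delta/2$. Then*

$$\Delta^2\le C\big(h^4\delta+h^3\delta^2Q\big),$$

*where $C$ depends only on $k$ and $B$.*

*Proof.* Changing the sampling rate of the root costs at most $\delta/2$ in total variation. We change the stages one at a time. In experiment $\mathcal H_j$, the stages before $j$ are doubled and sampled at rate $\delta/2$, while the others are single and sampled at rate $\delta$. Let $\Delta_j$ be the distance between the observations in $\mathcal H_j$ and $\mathcal H_{j+1}$.

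Condition on all records and exposures before stage $j$, and on the exposures (but not the records) after stage $j$. For $i\in I_j$, let $Z_i$ be the tuple of records in its original block. These tuples are conditionally independent. Let $R$ be the set of $i\in I_j$ that have an exposed descendant after stage $j$.

Given $Z_R$, the records posted after stage $j$ are independent of the rest of stage $j$, and have the same law in both experiments. It therefore suffices to compare the joint laws of $Z_R$ and the postings from stage $j$.

Apply Lemma 4.1 to the single blocks at rate $\delta$. Apply it again to the pairs of blocks, viewed as $2\beta$-tuples, at rate $\delta/2$. The vector $\Pi$ has the same law in both applications, and each $g_i$ at most doubles in the second. The set $R$ depends only on exposures, and $g_i$ only on earlier records, so they are independent. The triangle inequality and Jensen's inequality give

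$$\Delta_j^2\le48\beta\delta\sum_{i\in I_j}\big(\beta\delta+\Pr[i\in R]\big)\,\mathbb Eg_i.\tag{4}$$

*Bounding $\mathbb Eg_i$.* The root paths of $I_j$ form a tree whose automorphisms act transitively on $I_j$ and preserve the joint law of the records. Also, $g_i$ is a fixed function of the record at $i$ and the multiset of records on $I_j$. So $\mathbb Eg_i$ has a common value $\bar g\le\beta$.

A record $y$ occurs in $Z_i$ with conditional probability at least $\mu_i(y)/\beta$. It therefore occurs in stage $j$ of $T$ with conditional probability at least

$$1-e^{-\mu(y)/\beta}\ge\frac{\min(1,\mu(y))}{2\beta}.$$

Since $\sum_ig_i=\sum_y\min(1,\mu(y))$, we get $|I_j|\,\bar g\le2\beta Q_j$, where $Q_j$ is the expected number of distinct records in that stage.

*Bounding $\mathbb E|R|$.* If $j'\ge j+h$, then $a_{j'}\ge j'-h\ge j$, so all of stage $j'$ lies below $x_j$. Each stage $j'$ with $j<j'<j+h$ has at most $\beta K|I_j|$ nodes. Hence

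$$\mathbb E|R|\le1+\delta\beta hK|I_j|.$$

Substituting these bounds in (4) gives $\Delta_j^2=O(\delta+h\delta^2Q_j)$. Because records include depths, $\sum_jQ_j\le Q$. The theorem follows from $(\sum_j\Delta_j)^2\le J\sum_j\Delta_j^2$. ∎

Say that an estimator *succeeds* on a tree and a rate if it has relative error at most $1/4$ with probability at least $2/3$. The acceptable outputs for sizes $n$ and $2n-1$ are disjoint when $n>3$. Success on both $(T,\delta)$ and $(T',\delta/2)$ thus requires $\Delta\ge1/3$.

**Corollary 4.3.** *Under the list rule, for every $\epsilon>0$ there are arbitrarily large $k$-ary trees $T,T'$, of sizes $n$ and $2n-1$, with the following property. For each $\delta\le n^{-\gamma/2-\epsilon}$, no estimator succeeds on both $(T,\delta)$ and $(T',\delta/2)$.*

*Proof.* Take $B>1+1/\epsilon$ and let $h\to\infty$. Every level of stage $j$ lies $t\le B(h+1)$ levels below $x_{a_j}$, and so carries at most $D_t\le k^{\gamma B(h+1)}$ distinct lists in expectation. Since $n\ge k^{(B-1)h}$, we have $h=O(\log n)$ and $Q=O(h^2n^{\gamma+\epsilon})$. Theorem 4.2 now gives $\Delta\to0$. ∎

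**Corollary 4.4.** *Fix $A>2$. Suppose a rule has $b$-bit records, and some estimator succeeds at all rates $\delta\ge\delta_0$ on all binary trees with at least $\delta_0^{-A}$ nodes. Then, as $\delta_0\to0$,*

$$b\ge2\log_2\delta_0^{-1}-5\log_2\log_2\delta_0^{-1}-O_A(1).$$

*This holds even if signers and observer are given depths for free.*

*Proof.* Take $k=B=2$, $h=\lceil A\log_2\delta_0^{-1}\rceil$ and $\delta=2\delta_0$, so that $n\ge\delta_0^{-A}$. With depths appended to the records, $Q\le(2J+1)2^b$. Theorem 4.2 gives

$$1/9\le C'\big(h^4\delta_0+h^5\delta_0^2\,2^b\big).$$

The first term tends to zero, so $2^b=\Omega(\delta_0^{-2}h^{-5})$. ∎

## 5 The Iraq-War Petition

The petition analyzed in [6] gives a sense of scale, although the following figures ignore the constants in our bounds. The longest recipient list reported there had 141 addresses. With $k=141$, the entropy threshold is about 7.1 bits per name, which full personal names should comfortably exceed. At the estimated posting rate $\delta\approx0.00359$, the leading term $2\log_2\delta^{-1}$ is about 16 bits per copy.

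This petition is itself too small for our estimator. With $n\approx173{,}000$ we have $\delta^2n\approx2.2$, so only about two parent–child pairs are expected to be exposed. Our guarantees concern larger cascades at a similar posting rate. For these, identifying names would have to grow with $n$, while the record of Theorem 3.4 stays the same length.

## 6 Conclusion

Neither the single-child effect nor size estimation requires that signers be identifiable. Both persist when a name has entropy above $\ln k$, and below that point estimation has the optimal sampling exponent $\gamma/2$. For a designed record, the optimal length is set by the posting rate.

Our analysis assumes independent exposures and, for the list rule, independent names from a known distribution. We have not settled the single-child fraction at $H(p)=\ln k$, or the second-order term in the record length. Our rules also update a record before the signer learns how many recipients will sign. Whether that knowledge would permit shorter records remains open.
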